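# PROPORTION ESTIMATION IN MIXTURES OF TWO LOG-CONCAVE DISTRIBUTIONS: EXACT LIMITS AT NORMAL AND RELATED LOCATION MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two tangents to the logarithm of a density bound its mixing proportion whenever both components are log-concave. We prove that these bounds are attained at two-component location mixtures of normal, logistic, Gumbel or $\chi^2(9)$ densities which are not themselves log-concave. For equal-variance normal mixtures with vanishing overlap, requiring the fitted components to be skewed to the right asymptotically halves the range of possible proportions. Under a smoothness and nondegeneracy condition, tests valid for all log-concave components resolve the least possible weight at the rate $n^{-2/7}$ and no faster. The optimal limiting power is found exactly when the two weight bounds differ.

## 1. Introduction

When the share of a region planted in one crop must be found from unlabeled measurements, the quantity sought is the weight $p$ in a density

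$$f(x)=pf_1(x)+(1-p)f_2(x).$$

Woodward et al. (1983) found that estimators based on normal components are badly biased when the true components are skewed, and they proposed Weibull components instead. They indexed their experiments by the overlap $\omega$, the probability of misclassification. Their report recommends trying further component models, and it suggests that the results would improve if the direction of skewness were known.

In this paper we ask how far these proposals can be carried. The normal, double exponential, $\chi^2(9)$ and Weibull (shape at least 1) densities are all log-concave, so we assume only that $f_1$ and $f_2$ are log-concave.

This model has been fitted by Chang and Walther (2007), Eilers and Borgdorff (2007), and Cule et al. (2010). Its main difficulty is identifiability (Samworth, 2018). The usual example is a normal mixture with means at most two standard deviations apart, which is itself log-concave. Boedihardjo and Xie (2026) study when a mixture can be log-concave and when its components are nearly disjoint, and Walther (2002) tests whether mixing is present.

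Other results change the model. Bordes et al. (2006), Hunter et al. (2007), and Balabdaoui and Doss (2018) identify $p$ by requiring a common symmetric shape. Arias-Castro and Jiang (2021) extract the largest log-concave part of a density and leave the remainder unrestricted. We know of no earlier determination of the extreme weights when two arbitrary log-concave components are fitted to a bimodal normal mixture, or of the best rate for inference about them.

Section 2 gives bounds which hold for all log-concave components. Section 3 constructs components attaining them, for a class of mixtures that includes the equal-variance normal and $\chi^2(9)$ configurations of Woodward et al. Section 4 treats unit-variance normal mixtures whose means are $d$ apart. As $d\to\infty$ the extreme proportions are $p\pm(4+o(1))\omega/d$, and right skewness removes asymptotically only the lower half of this range. Section 5 gives a lower bound of order $n^{-2/7}$ for valid tests and confidence sets, under an added regularity condition. One procedure attains this rate, and it also attains the constant when the two weight bounds differ.

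## 2. The Tangent Bounds

A *decomposition* of a density $f$ is a pair of log-concave functions $g_1,g_2$ with positive integrals such that $f=g_1+g_2$ except at finitely many points. The integrals are its *weights*. Write $\ell=\log f$, and let

$$T_y(x)=f(y)\exp\{\ell'(y)(x-y)\}$$

be the exponential curve tangent to $f$ at $y$.

**Lemma 1:** Let $g$ be the sum of two log-concave functions with positive integrals, and let $y<y'$ and $\lambda<\lambda'$. Suppose that $g(x)e^{-\lambda x}$ fails to be nondecreasing on $(-\infty,y]$, and that $g(x)e^{-\lambda'x}$ fails to be nonincreasing on $[y',\infty)$. Then the summands can be numbered so that $g_1e^{-\lambda x}$ is nonincreasing on $[y,\infty)$ and $g_2e^{-\lambda'x}$ is nondecreasing on $(-\infty,y']$.

**Proof:** A log-concave function which has once strictly decreased is nonincreasing from then on. Hence some summand has the first property. Similarly, some summand has the second. Since $\lambda<\lambda'$, a function with both properties vanishes on $(y,y')$, and therefore everywhere. The two summands are thus different. ∎

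**Theorem 1:** Let $f$ be positive and differentiable at points $a<b$ with $\ell'(a)<\ell'(b)$. Put

$$\gamma_1=(f-T_b)_+\,1\{x<b\},\qquad \gamma_2=(f-T_a)_+\,1\{x>a\},\qquad q_j=\int\gamma_j. \tag{2.1}$$

Every decomposition of $f$ can be numbered so that $g_1\ge\gamma_1$ and $g_2\ge\gamma_2$ almost everywhere. In particular,

$$q_1\le\int g_1\le 1-q_2. \tag{2.2}$$

**Proof:** For small $\varepsilon>0$, Lemma 1 applies with $y=a$, $y'=b$, $\lambda=\ell'(a)+\varepsilon$ and $\lambda'=\ell'(b)-\varepsilon$. For $x>a$ it gives

$$g_1(x)e^{-\lambda x}\le\lim_{z\downarrow a}f(z)e^{-\lambda z}=f(a)e^{-\lambda a}.$$

Let $\varepsilon\downarrow0$ along a sequence on which the numbering is constant. Then $g_1\le T_a$ on $(a,\infty)$, and likewise $g_2\le T_b$ on $(-\infty,b)$. Subtraction from $f$ completes the proof. ∎

We use this numbering from now on. It is determined by slopes, and under heavy overlap it need not be the order of the means.

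## 3. Mixtures for Which the Bounds Are Attained

To attain (2.2), both $\gamma_j$ and $f-\gamma_j$ must be log-concave. Let $D$ denote differentiation, and consider the following conditions.

**(A)** The density $f$ is continuous and is not log-concave. It is positive and twice continuously differentiable on an open interval $I$, and zero elsewhere. For each $x\in I$, we have $\ell'>\ell'(x)$ near the left end of $I$ and $\ell'<\ell'(x)$ near the right end.

**(B)** For no real $\lambda,\kappa$ does $(D-\lambda)(D-\kappa)f$ take the signs $-,+,-,+,-$ at five increasing points of $I$.

Both conditions are preserved by reflection.

A density $k$ is *totally positive of order 5* if $\det\{k(x_i-y_j)\}\ge0$ for all increasing sequences $x_i,y_j$ of a common length at most 5. We use the variation diminishing theorem (Karlin, 1968, Chapter 5, Theorem 3.1). Suppose that the $y_j$ increase and that the finite sequence $c_j$ has four sign changes. Then $\sum c_jk(x-y_j)$ has at most four sign changes, and if it has four, its signs occur in the same order as those of the $c_j$.

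The normal, logistic and Gumbel densities are totally positive of all orders (Schoenberg, 1951). The function $x_+^{\beta}e^{-x}$ is totally positive of order 5 for $\beta\ge3$ (Karlin, 1964). This covers $\chi^2(9)$, for which $\beta=3.5$.

**Lemma 2:** Let $k$ be a twice continuously differentiable density, totally positive of order 5. Suppose that $\{k>0\}$ is $\mathbb R$ or $(0,\infty)$ and that $k$ is strictly log-concave there. Let

$$f(x)=pk(x-\mu_1)+(1-p)k(x-\mu_2),\qquad 0<p<1,\quad\mu_1<\mu_2.$$

If $f$ is not log-concave, then it satisfies (A) and (B).

**Proof:** At each point of $I$, $\ell'$ is an average of values of the strictly decreasing function $(\log k)'$. It tends to the supremum of that function at the left end of $I$, and to the infimum at the right end. This gives (A).

The function $(D-\lambda)(D-\kappa)f$ is the pointwise limit, as $\varepsilon\downarrow0$, of

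$$\varepsilon^{-2}\big[f(x+2\varepsilon)-\{2+(\lambda+\kappa)\varepsilon\}f(x+\varepsilon)+(1+\lambda\varepsilon)(1+\kappa\varepsilon)f(x)\big].$$

For small $\varepsilon$ this is a combination of six translates of $k$ whose coefficients have the signs $+,-,+,+,-,+$. It cannot take the signs $-,+,-,+,-$, and so neither can its limit. ∎

**Lemma 3:** Under (A) and (B) there are points $a<b$ of $I$ such that $\ell''\ge0$ on $[a,b]$, $\ell''\le0$ elsewhere, and $\ell'(a)<\ell'(b)$.

**Proof:** Put

$$u=(D-\lambda)(D-\kappa)f=f\{\ell''+(\ell'-\lambda)(\ell'-\kappa)\}.$$

The derivative of $(f'-\lambda f)e^{-\kappa x}$ is $ue^{-\kappa x}$. This gives the following crossing rule. If $x<x'$ and $\ell'(x)\ge\lambda\ge\ell'(x')$, with one inequality strict, then $u<0$ somewhere in $(x,x')$. The rule also holds with $\kappa$ in place of $\lambda$.

Suppose that $\ell''$ has the signs $+,-,+$ at $y_1<y_2<y_3$. Take $\lambda=\ell'(y_1)$ and $\kappa=\ell'(y_3)$, so that $u(y_1)>0$ and $u(y_3)>0$. By (A) and the crossing rule, $u$ is negative somewhere to the left of $y_1$ and somewhere to the right of $y_3$.

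If $\ell'(y_2)<\lambda$ or $\ell'(y_2)>\kappa$, the rule also gives a negative value in $(y_1,y_3)$. Otherwise $\lambda\le\ell'(y_2)\le\kappa$, and $u(y_2)<0$. In each case (B) is contradicted.

Hence $\ell''\ge0$ on the smallest interval containing the nonempty set $\{\ell''>0\}$. By (A), that interval reaches neither end of $I$. Let $a$ and $b$ be its endpoints. ∎

From here on, $a$ and $b$ denote these points.

**Lemma 4:** Assume (A) and (B), and let $\ell'(a)\le\lambda<\ell'(b)$. Let $x_0$ be the last point of $[a,b)$ at which $\ell'=\lambda$. Take $y\in[x_0,b)$ and put $T(x)=f(y)e^{\lambda(x-y)}$. Then $\{x>y:f(x)>T(x)\}$ is an interval $(y,c)$, where $c\in I$, $c>b$ and $\ell'(c)<\lambda$. On this interval $f-T$ is log-concave.

**Proof:** Let $r=fe^{-\lambda x}$. By (A) there is a first point $x_1>b$ at which $\ell'=\lambda$. We have $r'>0$ on $(x_0,x_1)$. Beyond $x_1$, $r$ is log-concave, nonincreasing, and tends to zero. This proves the statements about $c$.

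We claim that $r'$ is log-concave on $(x_0,x_1)$. If not, there are $y_1<y_2$ in that interval and a number $\kappa$ with

$$(\log r')'(y_1)<\kappa<(\log r')'(y_2).$$

Consider $V=r'e^{-\kappa x}$. It is positive near the left end of $I$, zero at $x_0$, positive on $(x_0,x_1)$, and zero at $x_1$. Also $V'(y_1)<0<V'(y_2)$. Thus $V'$ takes the signs $-,+,-,+,-$. But $V'$ has the sign of $(D-\lambda-\kappa)(D-\lambda)f$, which contradicts (B).

An indefinite integral of a log-concave function, taken from the left end of an interval, is log-concave (Prékopa, 1973). Hence $r(x)-r(y)=\int_y^xr'$ is log-concave on $(y,x_1]$. On $[x_1,c)$, $\log\{r-r(y)\}$ is an increasing concave function of the concave function $\log r$. Both pieces have derivative zero at $x_1$, so $r-r(y)$ is log-concave on $(y,c)$. Multiplication by $e^{\lambda x}$ gives the result. ∎

**Theorem 2:** Under (A) and (B), with $a,b$ as in Lemma 3, both $(\gamma_1,\,f-\gamma_1)$ and $(f-\gamma_2,\,\gamma_2)$ are decompositions of $f$. Thus $\gamma_j$ is the pointwise smallest possible $j$th component, and both bounds in (2.2) are attained.

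**Proof:** Apply Lemma 4 with $\lambda=\ell'(a)$ and $y=x_0$. Since $f=T_a$ on $[a,x_0]$, we have $T=T_a$, and $\gamma_2$ is log-concave.

The remainder $f-\gamma_2$ equals $T_a$ on $[a,c]$ and $f$ elsewhere. Its logarithmic derivative is nonincreasing up to $a$, constant on $(a,c)$, drops at $c$, and is nonincreasing afterward. It is therefore log-concave. Reflection gives the other decomposition. ∎

Notes:

1) The two extreme decompositions produce the same distribution of the data. At every sample size, any estimator of the first weight has mean absolute error at least $(1-q_1-q_2)/2$ under one of them.

2) The case excluded in Lemma 2 is trivial. If $f$ is log-concave, then $f=tf+(1-t)f$ is a decomposition for every $t\in(0,1)$.

## 4. Overlap and the Direction of Skewness

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In this section $f=\varphi_1+\varphi_2$, where

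$$\varphi_1(x)=p\varphi(x+d/2),\qquad\varphi_2(x)=(1-p)\varphi(x-d/2),\qquad d>2.$$

The two terms cross at $x_c=d^{-1}\log\{p/(1-p)\}$, and the overlap is $\omega=\int\min(\varphi_1,\varphi_2)$. The ratio $v=\varphi_2/f$ is the logistic function of $d(x-x_c)$. We have

$$\ell'=-x-d/2+dv,\qquad\ell''=-1+d^2v(1-v),$$

so that $a$ and $b$ are the points $x_c\mp(2/d)\operatorname{arccosh}(d/2)$. Table 1 evaluates (2.1), to two decimals, at the equal-variance configurations of Woodward et al. The case $p=.75$ follows by reflection.

**Table 1. Extreme Proportions for Log-Concave Decompositions of Normal Mixtures**

| $p$ | Overlap | $d$ | Smallest, $q_1$ | Largest, $1-q_2$ |
|---|---|---|---|---|
| .25 | .10 | 2.32 | .02 | .95 |
| .50 | .10 | 2.56 | .13 | .87 |
| .25 | .03 | 3.60 | .20 | .34 |
| .50 | .03 | 3.76 | .44 | .56 |

We call $g$ *skewed to the right* if it has a mode $M$ with $g(M+t)\ge g(M-t)$ for all $t\ge0$. Symmetric components are included.

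**Theorem 3:** Fix $p\in(0,1)$ and let $d\to\infty$.

(i) The extreme proportions are $q_1=p-(4+o(1))\omega/d$ and $1-q_2=p+(4+o(1))\omega/d$.

(ii) Among decompositions with both components skewed to the right, the largest first weight is still exactly $1-q_2$ for large $d$. The infimum of the first weights is $p-o(\omega/d)$.

**Proof:** (i) Put $H=\varphi_1(x_c)$. Mills' ratio gives $\omega\sim4H/d$, and $\log\omega\sim-d^2/8$.

The number $\eta=\varphi_2(a)/\varphi_1(a)<1$ satisfies $d^2\eta=(1+\eta)^2$, so $\eta\sim d^{-2}$. Since $a$ and $x_c$ tend to zero, $\varphi_1(a)\varphi_2(a)\sim H^2$. Hence $\varphi_2(a)\sim H/d$. At $x=a+t/d$,

$$\varphi_1=\varphi_1(a)\exp\Big\{-\Big(\frac12+\frac ad\Big)t-\frac{t^2}{2d^2}\Big\},\qquad\varphi_2=\eta e^t\varphi_1,$$

$$\log\frac{T_a}{\varphi_1}=\log(1+\eta)+\frac{\eta t}{1+\eta}+\frac{t^2}{2d^2}. \tag{4.1}$$

Also,

$$1-q_2-p=\int_{-\infty}^a\varphi_2+\int_a^\infty\min(\varphi_2,\,T_a-\varphi_1).$$

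After division by $\varphi_2(a)$, the integrands tend to $e^{t/2}$ for $t<0$ and to $(1+t+t^2/2)e^{-t/2}$ for $t>0$. Using $T_a-\varphi_1\le T_a\log(T_a/\varphi_1)$, we see that they are dominated by a multiple of $(1+t^2)e^{-|t|/3}$. The two limits integrate to 2 and 14. Thus

$$1-q_2-p\sim16\varphi_2(a)/d\sim4\omega/d.$$

Reflection gives the statement for $q_1$.

(ii) *The first extreme component.* Let $G=f-\gamma_2$. Since $\ell'(a)\sim-d/2$, the mode $M$ of $G$ lies below $a$, and $v(M)\le1/4$ for large $d$. It suffices to show that

$$(\log G)'(M+t)+(\log G)'(M-t)\ge0.$$

The function $(\log G)'$ is convex on $(-\infty,c)$, because $v$ is convex below $x_c$ and $\ell''(a)=0$. This settles the case $M+t<c$. If $M+t>c$, the sum equals $d\{v(M+t)+v(M-t)-2v(M)\}$. This is nonnegative since $v(M+t)\ge1/2$.

*The second extreme component.* For the rest of the proof, move the origin to the center of $\varphi_2$, so that $a=-d/2+o(1)$. Put $\Lambda=-\ell'(a)\sim d/2$ and $E=T_a-\varphi_1$. Then $\gamma_2=(\varphi_2-E)_+$ on $(a,\infty)$.

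By (4.1), $E\ge T_a/d^2$ on $[a,\infty)$, and $\varphi_1/T_a\le e^{-d^2/10}$ on $[-2,2]$ for large $d$. On $[-2,2]$ it follows that

$$0<-E'\le\Lambda T_a=o(1),\qquad -E'''>0.$$

Hence $\gamma_2$ has a mode $M\in(0,1)$, at which $-E'(M)=M\varphi_2(M)$. For $t\ge0$,

$$\varphi_2(M-t)-\varphi_2(M+t)=2\varphi_2(M)e^{-t^2/2}\sinh(Mt)\le-2tE'(M).$$

As $\gamma_2$ vanishes below $a$, we need only show that

$$E(M-t)-E(M+t)\ge-2tE'(M),\qquad0\le t\le M-a.$$

For $t\le1$ this follows from the convexity of $-E'$. For $t>1$ and large $d$, the left side is at least

$$T_a(M)(d^{-2}e^{\Lambda t}-1)\ge2\Lambda t\,T_a(M)\ge-2tE'(M).$$

Thus both extreme components are skewed to the right.

*The lower end.* Let $g_2$ be the second component of any decomposition, and suppose that it is skewed to the right about its mode $M$. By Theorem 1,

$$f(M)\ge g_2(M)\ge g_2(0)\ge\varphi_2(0)-T_a(0),\qquad T_a(0)=\omega^{3+o(1)}.$$

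Below $b$ we have $g_2\le T_b\le f(b)=o(1)$. Therefore $M>b$ and $\varphi_1(M)=o(1)$, and the display forces $M=o(1)$. Then $\varphi_1(M)=\omega^{4+o(1)}$, and the display gives $M^2\le\omega^{3+o(1)}$. Consequently

$$\int g_2\le2\int_M^\infty f\le1-p+\omega^{3/2+o(1)}.$$

These estimates are uniform in the decomposition. The weight $p$ itself is attained by $(\varphi_1,\varphi_2)$. ∎

## 5. Asymptotic Theory for Tests and Confidence Sets

To avoid any dependence on labels, we consider the smaller of the two weights. Let $H_t$ be the hypothesis that the density of an iid sample $X_1,\dots,X_n$ has a decomposition with a weight at most $t$. Given level $\alpha$ tests, the values of $t$ not rejected form a confidence set for the smaller weight. This set is valid for all log-concave components.

Assume (A) and (B), and reflect $f$ if necessary so that $q_2\le q_1$. By Theorems 1 and 2, $f$ satisfies $H_t$ exactly when $t\ge q_2$. We add one regularity condition.

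**(C)** The density $f$ has a bounded second derivative on $\mathbb R$ and four continuous derivatives near $a$ and $b$. Moreover, $\ell'''(a)>0>\ell'''(b)$.

All the normal mixtures of Section 4 satisfy (C). Let $c$ be the right end of the support of $\gamma_2$, and put

$$J=\int_a^c(x-a)T_a(x)\,dx,\qquad B=\Big\{\frac{16f(a)}{105}\Big\}^{1/2}\Big\{\frac6{\ell'''(a)}\Big\}^{3/4}J^{-7/4}.$$

Let $B'$ be the same constant for the reflected density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4:** Assume (A), (B), (C) and $q_2\le q_1$. Fix $s>0$ and $\alpha\in(0,1)$, and put $t_n=q_2-sn^{-2/7}$.

(i) For every sequence of level $\alpha$ tests of $H_{t_n}$, the upper limit of the power at $f$ is at most $\Phi(Bs^{7/4}-z_\alpha)$.

(ii) There are tests of $H_t$, not depending on $f$ and of level $\alpha$ for every $n$ and $t$, whose limiting power equals this bound whenever $q_2<q_1$. If $q_2=q_1$, the lower limit of their power is at least

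$$\Phi(Bs^{7/4}-z_\alpha)+\Phi(B's^{7/4}-z_\alpha)-1,$$

which tends to one as $s\to\infty$.

Judging a confidence set by its behavior at one distribution goes back to Pratt (1961); see Cai et al. (2013) for shape restricted regression. One-sided inference for density functionals is developed by Donoho (1988), and local tests of monotonicity for densities by Dümbgen and Walther (2008).

**Proof of (i):** Take $s'>s$, and put

$$\delta=s'n^{-2/7}/J,\qquad\lambda=\ell'(a)+\delta,\qquad h=\{6\delta/\ell'''(a)\}^{1/2},\qquad T(x)=f(a)e^{\lambda(x-a)}.$$

Taylor's theorem gives

$$\log(f/T)(a+hu)=\delta h\{u^3-u+o(1)\}, \tag{5.1}$$

where the remainder and its derivative tend to zero uniformly on $|u|\le2$. Hence $f=T$ at points $y_\pm=a\pm h(1+o(1))$, and $\ell'>\lambda$ at both points.

Let $\tilde f$ equal $T$ on $[y_-,y_+]$ and $f$ elsewhere. By Lemma 4,

$$\tilde g_2=(f-T)_+1\{x>y_+\}$$

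is log-concave, and is positive on an interval $(y_+,\tilde c)$ with $\tilde c>b$. The function $\tilde f-\tilde g_2$ equals $T$ on $[y_-,\tilde c]$ and $f$ elsewhere. It is log-concave because $\ell'(y_-)>\lambda>\ell'(\tilde c)$.

Since $f\le T$ on $[a,y_+]$, dominated convergence gives

$$\int\tilde g_2=\int_a^c\{f-T_ae^{\delta(x-a)}\}_+\,dx=q_2-J\delta+o(\delta).$$

Also $Z=\int\tilde f=1+O(\delta h^2)=1+O(n^{-4/7})$. The density $\tilde f/Z$ therefore satisfies $H_{t_n}$ for large $n$.

The function $\xi=\tilde f/(Zf)-1$ has mean zero under $f$ and tends to zero uniformly on $I$. By (5.1) and the identity $\int_{-1}^1(u-u^3)^2du=16/105$,

$$n\,\mathrm E_f\xi^2\sim\frac{16}{105}\,nf(a)\delta^2h^3=B^2s'^{\,7/2}=:\sigma^2. \tag{5.2}$$

The log likelihood ratio $\sum\log\{1+\xi(X_i)\}$ thus tends in law under $f$ to $N(-\sigma^2/2,\sigma^2)$. By the Neyman–Pearson lemma, tests of level $\alpha$ at $\tilde f/Z$ have limiting power at most $\Phi(\sigma-z_\alpha)$ at $f$. Now let $s'\downarrow s$. ∎

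**Proof of (ii):** The test is constructed in three steps.

*Step 1: preliminary estimates.* From the first $m=\lfloor n/\log n\rfloor$ observations, form a kernel estimate $\hat f$. Use a smooth compactly supported kernel of order four and the bandwidth $\beta=m^{-1/9}$. Write $\hat\ell=\log\hat f$.

Let $(\hat a,\hat b)$ maximize $\hat\ell'(y)-\hat\ell'(x)$ over $x\le y$ in $\{\hat f\ge1/\log n\}$. Let $\hat T$ be the exponential tangent to $\hat f$ at $\hat a$, and let $\hat c$ be the first point from $\hat b$ onward at which $\hat f\le\hat T$. With $P_m$ the empirical distribution of these observations, set

$$\hat q=P_m[\hat a,\hat c]-\int_{\hat a}^{\hat c}\hat T,\qquad\hat J=\int_{\hat a}^{\hat c}(x-\hat a)\hat T(x)\,dx,$$

$$\delta=\min\Big\{\Big(1-\frac1{\log n}\Big)\frac{\hat q-t}{\hat J},\ n^{-2/7}\log n\Big\},\qquad\lambda=\hat\ell'(\hat a)+\delta,\qquad h=\Big\{\frac{6\delta}{\hat\ell'''(\hat a)}\Big\}^{1/2}.$$

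*Step 2: a weighted sign test.* For the remaining observations put $Y_i=|X_i-\hat a|$, and let

$$w_i=\{Y_i/h-(Y_i/h)^3\}_+,\qquad S=\sum w_i1\{X_i<\hat a\}.$$

Holding the $Y_i$ fixed, compute the $1-\alpha$ quantile of $S$ for independent indicators with success probabilities $\theta_i=(1+e^{2\lambda Y_i})^{-1}$. Call $S$ significant if it exceeds this quantile.

*Step 3: a bound for the weight.* Let $\hat P$ be the empirical distribution of the remaining observations, and let $\varepsilon=\{2\log(2/\alpha)/(n-m)\}^{1/2}$. Put

$$K=\frac{\int_{\hat a+2h}^{\hat c}e^{\lambda x}dx}{\int_{\hat a+h}^{\hat a+2h}e^{\lambda x}dx},\qquad L_2=\hat P[\hat a+2h,\hat c]-\varepsilon-K\{\hat P[\hat a+h,\hat a+2h]+\varepsilon\}.$$

The mirror image of this construction at $\hat b$ gives $\delta'$, $h'$, the slope $\lambda'=\hat\ell'(\hat b)-\delta'$, a second sign test, and a bound $L_1$.

We reject $H_t$ when both sign tests are significant and $\min(L_1,L_2)>t$. We never reject unless all quantities are defined, $\delta,\delta',h,h'$ are positive, $\lambda<\lambda'$, and $\hat a+2h<\hat b-2h'$.

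*Level.* Let the true density be $g=g_1+g_2$, with distribution $P$ and a weight at most $t$. Condition on the first $m$ observations.

Suppose first that $ge^{-\lambda x}$ is nondecreasing on $(-\infty,\hat a+h]$. Given $Y_i\le h$, the event $X_i<\hat a$ then has probability at most $\theta_i$. The first sign test is significant with probability at most $\alpha$. The same argument applies to the second test if $ge^{-\lambda'x}$ is nonincreasing on $[\hat b-h',\infty)$.

In the remaining case Lemma 1 applies. With its numbering,

$$\int_{\hat a+2h}^{\hat c}g_1\le K\int_{\hat a+h}^{\hat a+2h}g_1,$$

and hence

$$\int g_2\ge P[\hat a+2h,\hat c]-KP[\hat a+h,\hat a+2h].$$

The mirror inequality holds for $\int g_1$. By Massart (1990), $\hat P$ and $P$ differ by at most $\varepsilon$ on every interval, except with probability at most $2e^{-(n-m)\varepsilon^2/2}=\alpha$. Outside that event $L_j\le\int g_j$ for both $j$, and $H_t$ is not rejected. The conditional level is thus at most $\alpha$ in every case.

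*Accuracy of Step 1.* Now sample from $f$, take $t=t_n$, and write $e_n=n^{-0.32}$. The uniform bound for kernel estimates (Giné and Guillou, 2002), applied to the derivatives of the kernel, is

$$\sup|\hat f^{(j)}-\mathrm E\hat f^{(j)}|=O_P\big[\{\log m/(m\beta^{2j+1})\}^{1/2}\big].$$

The bias is $O(\beta^{2-j})$ on $\mathbb R$ for $j\le1$, and $O(\beta^{4-j})$ near $a$ and $b$ for $j\le3$. Hence $\sup|\hat f-f|=O_P(n^{-1/5})$, and $\hat\ell'$ is uniformly consistent on $\{\hat f\ge1/\log n\}$. Near $a$ and $b$, the errors of $\hat\ell$ and $\hat\ell'$ are $O_P(e_n)$, and $\hat\ell'''$ is uniformly consistent.

For $x\le y$, the difference $\ell'(y)-\ell'(x)$ falls short of $\ell'(b)-\ell'(a)$ by the integral of $|\ell''|$ over the symmetric difference of $[x,y]$ and $[a,b]$. By (C), this is at least a positive multiple of $\min\{1,(x-a)^2+(y-b)^2\}$. It follows that $\hat a-a$ and $\hat b-b$ are $O_P(e_n^{1/2})$, and that $\hat\ell'(\hat a)-\ell'(a)=O_P(e_n)$.

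Thus $\hat T-T_a=O_P(e_n)$ on bounded sets. Since $f-T_a$ has a simple zero at $c$ by Lemma 4, $\hat c-c=O_P(n^{-1/5})$. Because $f-T_a$ vanishes at both $a$ and $c$, we obtain $\hat q=q_2+O_P(e_n)$. Also $\hat J=J+O_P(e_n^{1/2})$. Therefore

$$J\delta=(1-1/\log n)\,sn^{-2/7}+O_P(e_n). \tag{5.3}$$

In particular, $h$ has order $n^{-1/7}$ and $\hat a-a=o_P(h)$.

*Power.* For $|x-a|\le3h$ we have $f(x)=f(a)e^{\lambda(x-a)}\{1+O_P(h^3)\}$. Since $K=O_P(1/h)$,

$$L_2=\int_{\hat a+2h}^{\hat c}\{f(x)-f(a)e^{\lambda(x-a)}\}\,dx+O_P(h^3+n^{-1/2}/h)=q_2-J\delta+O_P(e_n).$$

As $e_n=o(n^{-2/7}/\log n)$, (5.3) shows that $L_2>t_n$ with probability tending to one.

Given $Y_i=hu\le h$, the log odds of $X_i<\hat a$ are

$$\ell(\hat a-Y_i)-\ell(\hat a+Y_i)=-2\lambda Y_i+2\delta h\{u-u^3+o_P(1)\},$$

uniformly in $u$. The probability of this event is therefore $\theta_i+\frac12\delta h\{w_i+o_P(1)\}$, and $\theta_i$ tends uniformly to $\frac12$. Moreover, in probability,

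$$\sum w_i^2\sim\frac{16}{105}\,nf(a)h\to\infty,$$

and $\sum w_i$ has the same order.

Apply Lindeberg's theorem conditionally, both to $S$ and to its reference distribution. The standardized shift between them is $\delta h(\sum w_i^2)^{1/2}\{1+o_P(1)\}$, which tends to $Bs^{7/4}$ as in (5.2). The first sign test is thus significant with limiting probability $\Phi(Bs^{7/4}-z_\alpha)$.

If $q_1>q_2$, then $\delta'=n^{-2/7}\log n$ with probability tending to one. The same calculations show that $L_1\to q_1$ in probability and that the shift of the second test diverges. If $q_1=q_2$, they show that $L_1>t_n$ with probability tending to one and that the second shift tends to $B's^{7/4}$. The side conditions hold with probability tending to one in either case, and the two assertions follow. ∎

## 6. Concluding Remarks

For the normal configurations of Table 1, the cost of allowing arbitrary log-concave components depends strongly on the overlap. At overlap .10 the data say little about the proportion, however large the sample. At overlap .03 they confine it to a range of length about .11 to .14. As the overlap vanishes, a known direction of skewness shortens the range by a factor tending to two. These are limits for the log-concave model, and a correctly specified parametric model can do better.

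Theorem 1 and the level of the tests apply to all log-concave components, including Weibull components with shape at least 1 and components with unequal scales. Attainment of the bounds has been proved only under (A) and (B). We have not shown that every weight between the extremes occurs. When $q_1=q_2$, as for a normal mixture with $p=1/2$, Theorem 4 gives the optimal rate but leaves the optimal constant open.
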